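# MINIMAX RATES FOR IDENTIFYING A COEFFICIENT FROM ONE NOISY SOLUTION WITH ZEROS

Claude

*Autonomous unpublished manuscript*

The coefficient $\theta$ in the equation $Aw=\theta w$ is to be recovered from $n$ noisy values of one solution $w$. Here $A$ is a known real homogeneous elliptic operator with constant coefficients, such as $d^m/dx^m$ or the Laplacian. The Hölder smoothness of $\theta$ is known, the sampling points are uniformly distributed, and the errors have bounded variance. The customary estimate is a quotient, and it breaks down where $w$ vanishes.

Under a quantitative bound on the order of vanishing, we determine up to constants the local minimax $L^p$ risk, $p<\infty$, on an interior cube. We also find the worst-case rate for $1\le p\le\infty$, including logarithmic factors, when the constant in the vanishing bound is small enough. Zeros can cost every estimator a power of $n$, and the exponent can have two elbows as a function of $p$. A locally weighted kernel procedure attains the rates without being told where the zeros are.

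*AMS subject classifications.* 62G05, 62C20, 35R30.
*Key words and phrases.* System identification, minimax lower bounds, kernel estimators, nodal sets.

**1. Introduction.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $Y=w(X)+N$, where the real function $w$ solves

$$Aw=\theta w. \tag{1}$$

Both $w$ and $\theta$ are unknown, and the problem is to estimate $\theta$.

Schuster and Yakowitz (1979) obtained uniform bounds for derivatives of kernel estimators $w_n$ under a second moment condition. They proposed to identify the system $w'=\theta w$ by the quotient $w_n'/w_n$, and pointed to higher order systems and diffusion problems as further uses. Their example has a special feature: a nontrivial solution never vanishes. Solutions of $w''=\theta w$ or $\Delta w=\theta w$ may well vanish. We ask how far the method can be carried in that case, and how much accuracy any method must lose.

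Write $|x|$ for the maximum norm on $\mathbb R^d$, and put

$$B(x,r)=\{y:|y-x|\le r\},\qquad B_r=B(0,r),\qquad W(x,r)=\max_{B(x,r)}|w|.$$

For $s>0$ let $\ell=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ bounds the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Our assumptions are these.

(i) $A=A(\partial)$, where $A(\xi)$ is a real homogeneous polynomial of degree $m\ge1$ with no zero in $\mathbb R^d\setminus\{0\}$.

(ii) $X$ is uniform on $B_2$, $E[N|X]=0$ and $E[N^2|X]\le V$, where $V>0$.

(iii) $\|\theta\|_{C^s}\le L$ on $B_2$, where $L>0$. The function $w$ is continuous on $B_2$, $|w|\le1$, and (1) holds weakly in the interior.

(iv) $W(x,r)\ge\kappa r^Q$ whenever $B(x,r)\subset B_2$. Here $\kappa>0$, $Q\ge0$ is an integer, and $Q<m$ if $d=1$.

Condition (iv) permits zeros of order up to $Q$. Section 4 gives cases in which it is automatic. Let $\mathcal F_Q$ be the set of pairs $(\theta,w)$ satisfying (iii) and (iv). With $\|\cdot\|_p$ the norm of $L^p(B_1)$, define

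$$R_{n,p}(\mathcal F)=\inf_{\hat\theta}\sup\,\big(E\|\hat\theta-\theta\|_p^p\big)^{1/p},\qquad R_{n,\infty}(\mathcal F)=\inf_{\hat\theta}\sup E\|\hat\theta-\theta\|_\infty .$$

The suprema run over $(\theta,w)\in\mathcal F$ and all error laws allowed by (ii). Our lower bounds use only normal errors.

In Section 2 we show that, for $p<\infty$, the minimax risk near any given member of $\mathcal F_Q$ is of order $\|a_n^s\|_p$. The local bandwidth $a_n(x)$ is the root $a$ of

$$n\,a^{2s+2m+d}\,W(x,a)^2=1. \tag{2}$$

In Section 3 we find how large this quantity can be. Set $\chi(0)=0$, $\chi(q)=1$ for $1\le q<m$, and $\chi(q)=2$ for $q\ge m$. For sufficiently small $\kappa$ and $1\le p<\infty$,

$$R_{n,p}(\mathcal F_Q)\asymp n^{-\gamma}(\log n)^{\nu/p},\qquad \gamma=\min_{q=0,\dots,Q}\frac{s+\chi(q)/p}{2s+2m+2q+d}, \tag{3}$$

where $\nu+1$ is the number of indices attaining the minimum. The number $\chi(q)$ is the least possible codimension of a set of zeros of order $q$. We obtain the uniform rate as well.

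The closest statistical work concerns the Schrödinger equation with positive boundary values, where $w$ stays away from zero. For sufficiently smooth potentials Nickl (2020) found the $L^2$ rate $n^{-s/(2s+4+d)}$; see also Nickl, van de Geer and Wang (2020) and Koers, Szabó and van der Vaart (2024). This corresponds to $Q=0$ in (3). Corollary 1 below shows that, if $s>2+d/2$, this rate is unattainable near every solution in our class which changes sign in $B_1$. Alessandrini (2014) allows sign changes in a related deterministic problem and proves Hölder stability. Schötz and Siebel (2024) give lower bounds for the different problem of estimating an autonomous vector field. We know of no earlier sharp rates for (1) in the presence of zeros.

Bandwidths like (2), and the loss of rate caused by a vanishing weight, are familiar from linear problems on an interval; see Gaïffas (2005), Pensky (2013) and Antoniadis, Pensky and Sapatinas (2014). Here the weight is the unknown solution, and the equation governs its zero set. The approximation of solutions by polynomials goes back to Bers (1955). For the role of codimension two see Han (2000), and for covering bounds in the second order case see Naber and Valtorta (2017). Lemmas 1 and 4 adapt these ideas and are proved in full. The estimator combines modulating functions (Shinbrot (1957)) with medians of means (Nemirovsky and Yudin (1983)).

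**2. Convergence rates near a given solution.** Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters, never on $n$, $\delta$ or the particular solution. Vectors, matrices and tensors carry the Euclidean norm $\|\cdot\|$.

Three standard facts about elliptic operators are used (John (1955), Douglis and Nirenberg (1955)).

- $A$ has a locally integrable fundamental solution $\Gamma$.
- If $Av=0$ inside $B_1$, then $v$ is smooth and each derivative is bounded on $B_{1/2}$ by a constant times $\sup|v|$.
- Under (iii), $w$ has bounded $C^s$ norm and bounded Lipschitz constant on $B_{3/2}$.

Let $\mathcal S_Q(\kappa)$ be the set of $w$ satisfying (iii) and (iv), with the condition on $\theta$ weakened to $|\theta|\le L$. Let $\mathcal P_q$ consist of the polynomials $P$ of degree at most $q$ with $AP=0$. Since $A$ is homogeneous, it annihilates each homogeneous part of such a $P$, about any center. Put

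$$E_q(x,r)=\min_{P\in\mathcal P_q}\max_{B(x,r)}|w-P|,\qquad e_q(x,r)=E_q(x,r)/W(x,r).$$

Given $b>0$, $w\in\mathcal S_Q(\kappa)$, $x\in B_1$ and $0<\delta<\kappa$, let $h_\delta(x)$ be the unique $h\in(0,1)$ with $h^bW(x,h)=\delta$. Then

$$\delta^{1/b}\le h_\delta(x)\le(\delta/\kappa)^{1/(b+Q)},\qquad h^bW(x,h)\ge\delta\,\big(h/h_\delta(x)\big)^b\quad\text{for } h_\delta(x)\le h\le1. \tag{4}$$

In particular, $h^bW(x,h)\le C\delta$ implies $h\le C'h_\delta(x)$. Unless stated otherwise $b=s+m+d/2$, so that $a_n=h_\delta$ with $\delta=n^{-1/2}$.

LEMMA 1. (a) *For each $q\ge0$ there are $\varepsilon_0,r_0>0$ with the following property. Let $w$ be a continuous solution of* (1) *on $B(x,\rho)$, with $|\theta|\le L$, $\rho\le r_0$, $W(x,\rho)>0$ and $e_q(x,\rho)\le\varepsilon_0$. Then for $0<r\le\rho$,*

$$e_q(x,r)\le C(r/\rho)^{1/2},\qquad W(x,r)\ge c\,(r/\rho)^q\,W(x,\rho).$$

(b) *If $w\in\mathcal S_Q(\kappa)$, $x\in B_1$ and $0<r\le1$, then $e_Q(x,r)\le Cr^{1/2}$ and $W(x,r)\le CW(x,r/2)$.*

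PROOF. We suppress $x$ and $q$. First, for $0<\lambda\le1/2$,

$$E(\lambda r)\le C_0\lambda^{q+1}E(r)+C_0r^mW(r). \tag{5}$$

To see this, rescale $B(x,r)$ to $B_1$, so that the coefficient becomes $r^m\theta$. Let $P$ be a best approximant and $z=\Gamma*(r^m\theta w1_{B_1})$. Then $|z|\le Cr^mW(r)$ on $B_1$, and $v=w-P-z$ satisfies $Av=0$. The Taylor polynomial of $v$ of degree $q$ lies in $\mathcal P_q$ and is within $C\lambda^{q+1}\sup|v|$ of $v$ on $B_\lambda$. This gives (5).

On $\mathcal P_q$ the norm $[P]_r=\sum_\alpha|\partial^\alpha P(x)|r^{|\alpha|}$ is equivalent to $\max_{B(x,r)}|P|$, and $[P]_{\lambda r}\ge\lambda^q[P]_r$. Hence $W(\lambda r)\ge c_0\lambda^qW(r)-2E(r)$, with $c_0\le1$ independent of $\lambda$. Choose in turn $\lambda\le1/2$, $\varepsilon_0$ and $r_0\le1/2$ so that

$$2C_0\lambda/c_0\le\tfrac12\lambda^{1/2},\qquad \varepsilon_0=c_0\lambda^q/4,\qquad 2C_0\lambda^{-q}r_0/c_0\le\tfrac12\varepsilon_0\lambda^{1/2}.$$

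If $r\le r_0$ and $e(r)\le\varepsilon_0$, it follows that

$$W(\lambda r)\ge\tfrac12c_0\lambda^qW(r),\qquad e(\lambda r)\le\tfrac12\lambda^{1/2}\{e(r)+\varepsilon_0r/r_0\}.$$

By induction, $e(\rho_j)\le\varepsilon_0\lambda^{j/2}$ at the radii $\rho_j=\lambda^j\rho$.

Let $P_j$ be a best approximant at radius $\rho_j$, and let $D_j=[P_j]_{\rho_j}\asymp W(\rho_j)$. On $B(x,\rho_{j+1})$ we have $|P_j-P_{j+1}|\le2E(\rho_j)\le C\lambda^{j/2}D_{j+1}$. Therefore

$$\lambda^qD_j\le[P_j]_{\rho_{j+1}}\le(1+C\lambda^{j/2})D_{j+1}.$$

The product of the factors $1+C\lambda^{j/2}$ converges, so $D_j\ge c\lambda^{qj}D_0$. This proves (a) at the radii $\rho_j$. Monotonicity of $E$ and $W$ covers the other radii.

For (b), take $q=Q$. If $r\le r_0$ and $e(r)>\varepsilon_0$, then (5) and our choices give $E(\lambda r)\le\frac12\lambda^QE(r)$. Thus, if $e(\lambda^ir_0)>\varepsilon_0$ for $i=0,\dots,j$, then

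$$\varepsilon_0\kappa(\lambda^jr_0)^Q\le E(\lambda^jr_0)\le(\lambda^Q/2)^j,$$

which bounds $j$. So (a) applies with some $\rho\ge c$, and the first assertion follows. The second follows from (a) for small $r$ and from (iv) for the remaining $r$. ∎

We replace the quotient by a small linear system. Fix a $C^\infty$ probability density $k$ supported in $B_1$, and let $\phi_\alpha(u)=u^\alpha k(u)$. For a cube $B(z,h)$ and multi-indices of orders $|\alpha|\le\ell+Q$ and $|\beta|\le\ell$, define

$$G_{\alpha\beta}=\int w(z+hu)u^\beta\phi_\alpha(u)\,du,\qquad v_\alpha=(-h)^{-m}\int w(z+hu)A\phi_\alpha(u)\,du,$$

and $\vartheta_\beta=h^{|\beta|}\partial^\beta\theta(z)/\beta!$. Let $\sigma(G)=\min_{\|y\|=1}\|Gy\|$.

LEMMA 2. *There is $h_0>0$ such that for $(\theta,w)\in\mathcal F_Q$, $z\in B_1$ and $h\le h_0$,*

$$\|v-G\vartheta\|\le Ch^sW(z,h),\qquad \sigma(G)\ge cW(z,h).$$

PROOF. By (1), $v_\alpha=\int(\theta w)(z+hu)\phi_\alpha(u)\,du$. Taylor's theorem for $\theta$ gives the first bound.

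By Lemma 1, $w(z+hu)/W(z,h)$ is within $Ch^{1/2}$ on $B_1$ of a polynomial $P$ of degree at most $Q$. For small $h$ we have $1/2\le\max_{B_1}|P|\le2$. Given a unit vector $y$, let $S(u)=\sum y_\beta u^\beta$, and let $y'$ be the coefficient vector of $PS$. Then $\|y'\|\le C$ and

$$y'\cdot Gy\ge W(z,h)\Big(\int P^2S^2k-Ch^{1/2}\Big).$$

The integral is bounded away from zero by compactness. ∎

The estimator is built as follows. Form an odd number $J$ of disjoint groups of $n'=\lfloor n/J\rfloor$ observations, and put $\delta=(n')^{-1/2}$. Estimate each integral $\int w(z+hu)\psi(u)\,du$ occurring in $G$ and $v$ by the median, over the groups, of the kernel sums

$$\frac{4^d}{n'h^d}\sum_iY_i\,\psi\big((X_i-z)/h\big).$$

This produces $\hat G$ and $\hat v$. For every $h=2^{-j}$ between $\delta^{1/b}$ and $\bar h=\delta^{1/(b+Q+1)}$, partition $B_1$ into cubes $I=B(z,h)$, assigning boundary points arbitrarily. There are at most $2n$ cubes in all. Call $I$ *accepted* if

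$$\sigma(\hat G)\ge\tau(h):=\delta h^{-b}.$$

Given $x$, take the smallest accepted cube containing it, and let $\hat\vartheta$ minimize $\|\hat v-\hat G\hat\vartheta\|$. Define $\theta_n(x)$ to be $\sum_\beta\hat\vartheta_\beta((x-z)/h)^\beta$, truncated to $[-L,L]$. If there is no such cube, put $\theta_n(x)=0$.

THEOREM 1. *Assume* (i)–(iv), *and let $1\le p<\infty$. If $J$ is a sufficiently large constant, then for all large $n$ and all $x\in B_1$,*

$$E|\theta_n(x)-\theta(x)|^p\le Ca_n(x)^{sp}.$$

PROOF. Each kernel sum is unbiased, with standard deviation at most $C\delta h^{-d/2}=Ch^{s+m}\tau(h)$. Put

$$\xi_I=\frac{\|\hat G-G\|+h^m\|\hat v-v\|}{h^{s+m}\tau(h)}.$$

A median errs by more than a given amount only if at least half the groups do. Chebyshev's inequality and independence therefore give

$$P[\xi_I>t]\le(C_1/t)^J, \tag{6}$$

with $C_1$ independent of $J$. Let $\mathcal E$ be the event that $\xi_I\le\bar h^{-s-m}$ for all $I$. For $J$ large, (6) yields $E\xi_I^p\le C$ and $P[\mathcal E^c]\le n^{-p}$.

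On $\mathcal E$ we have $\|\hat G-G\|\le\tau(h)$ for every cube. If $I$ is accepted, Lemma 2 then shows that $cW(z,h)\le2\sigma(\hat G)$. Since $\|\vartheta\|\le C$,

$$\|\hat\vartheta-\vartheta\|\le\frac{\|\hat v-\hat G\vartheta\|}{\sigma(\hat G)}\le\frac{Ch^s\{W(z,h)+\tau(h)\xi_I\}}{\sigma(\hat G)}\le Ch^s(1+\xi_I).$$

Conversely, on $\mathcal E$ a cube is accepted as soon as $\sigma(G)\ge2\tau(h)$. For $x\in I$, Lemma 1 gives $W(x,h)\le W(z,2h)\le CW(z,h)$. By Lemma 2 and (4), $I$ is therefore accepted if $h\ge C_2h_\delta(x)$, for a suitable $C_2\ge1$. For large $n$, (4) also shows that one of our radii lies in $[C_2h_\delta(x),2C_2h_\delta(x)]$. Thus on $\mathcal E$, simultaneously for all $x$,

$$|\theta_n(x)-\theta(x)|\le C\max\{h^s(1+\xi_I):\ I\ni x,\ h\le2C_2h_\delta(x)\}, \tag{7}$$

with constants independent of $J$.

Bound the $p$th power of the maximum by the sum of the $p$th powers. The radii are geometric, so the expectation is at most $Ch_\delta(x)^{sp}$. The event $\mathcal E^c$ contributes at most $Cn^{-p}\le Ch_\delta(x)^{sp}$. Finally, $h_\delta\le Ca_n$ by (4). ∎

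For the lower bound we perturb the solution and then read off the coefficient.

LEMMA 3. *There is $h_0>0$ such that the following holds for $(\theta_0,w_0)\in\mathcal F_Q$, $x\in B_1$, $h\le h_0$ and $0<\varepsilon\le1$. There are functions $f,\zeta$ supported in the interior of $B(x,h)\cap B_1$ for which $(\theta_0+\zeta,w_0+f)$ solves* (1) *and, with $W$ computed from $w_0$,*

$$|f|\le\varepsilon h^{s+m}W(x,h),\quad |f|\le\varepsilon|w_0|,\quad \|\zeta\|_{C^s}\le C\varepsilon,\quad \|\zeta\|_p\ge c\varepsilon h^{s+d/p}\quad(1\le p\le\infty).$$

PROOF. Write $W=W(x,h)$. The set $B(x,h)\cap B_1$ contains a cube of radius $h/2$. On this cube the polynomial approximant of Lemma 1(b) reaches a modulus of at least $cW$, and its gradient is at most $CW/h$. Hence the cube contains a cube $B(y,2a)$, with $a=ch$, on which $|w_0|\ge cW$.

Fix a nonzero smooth $\phi$ supported in the interior of $B_1$, with $|\phi|\le1$. By the Fourier transform, $A\phi\not\equiv0$. Set

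$$f(y+au)=\varepsilon Wa^{s+m}\phi(u),\qquad \zeta=\frac{Af-\theta_0f}{w_0+f},$$

with $\zeta=0$ outside $B(y,a)$. For small $h_0$ the bounds on $f$ hold, the denominator does not vanish on $B(y,a)$, and (1) is satisfied. Moreover,

$$\zeta(y+au)=\varepsilon a^s\,\frac{A\phi(u)-a^m\theta_0(y+au)\phi(u)}{w_0(y+au)/W+\varepsilon a^{s+m}\phi(u)}.$$

The last denominator has modulus at least $c$ on $B_1$. It has bounded $C^s$ norm there by interior regularity. The numerator has bounded $C^s$ norm and tends uniformly to $A\phi$ as $a\to0$. Both bounds on $\zeta$ follow. ∎

Perturbations with disjoint supports may be added. The result still solves (1), and the sum of the $\zeta$'s still has $C^s$ norm at most $C\varepsilon$. If the errors are normal with variance $V$, adding one perturbation changes the law of the sample by a Kullback–Leibler divergence of

$$\frac{n\|f\|_2^2}{2\cdot4^dV}\le C\varepsilon^2n\,\{h^bW(x,h)\}^2. \tag{8}$$

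THEOREM 2. *Assume* (i) *and* (ii). *Let $(\theta_0,w_0)\in\mathcal F_Q$, $0<\eta\le1/2$ and $1\le p<\infty$. Let $\mathcal N$ be the set of pairs solving* (1), *with $w$ continuous, such that*

$$\|\theta-\theta_0\|_{C^s}\le\eta,\qquad|w-w_0|\le\eta|w_0|,\qquad w=w_0\ \text{outside }B_1.$$

*Then $R_{n,p}(\mathcal N)\asymp\|a_n^s\|_p$ for large $n$, where $a_n$ is computed from $w_0$. The constants are uniform over $\mathcal F_Q$.*

PROOF. The upper bound is Theorem 1, applied to $Y/2$ with constants $L+1$ and $\kappa/4$. By (4), the bandwidths of all members of $\mathcal N$ are comparable.

For the lower bound, apply Vitali's selection to the cubes $B(x,a_n(x))$, $x\in B_1$. It gives finitely many disjoint cubes $B(x_j,h_j)$, $h_j=a_n(x_j)$, such that each $x\in B_1$ lies in some $B(x_j,3h_j)$ with $a_n(x)\le2h_j$. Consequently,

$$\int_{B_1}a_n^{sp}\le C\sum_jh_j^{sp+d}. \tag{9}$$

Take $f_j,\zeta_j$ from Lemma 3. For small $\varepsilon$, the pairs $(\theta_0+\sum\omega_j\zeta_j,\ w_0+\sum\omega_jf_j)$ with $\omega_j\in\{0,1\}$ belong to $\mathcal N$.

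We use Assouad's argument (see Tsybakov (2009)). Consider two vectors $\omega$ differing only in coordinate $j$. By (2), (8) and Pinsker's inequality, their laws are within $1/2$ in total variation when $\varepsilon$ is small. For any estimate, the two values of $\int_{B(x_j,h_j)\cap B_1}|\hat\theta-\theta|^p$ add up to at least $2^{1-p}\|\zeta_j\|_p^p$. Averaging over $\omega$ and summing over $j$, we get

$$\sup E\|\hat\theta-\theta\|_p^p\ge2^{-p-1}\sum_j\|\zeta_j\|_p^p\ge c\sum_jh_j^{sp+d}.$$

Now use (9). ∎

Every member of $\mathcal N$ agrees with $w_0$ near the boundary of $B_2$. Exact knowledge of the boundary or initial data therefore does not remove the lower bound.

COROLLARY 1. *If, in Theorem 2, $w_0$ takes both signs in $B_1$, then*

$$R_{n,p}(\mathcal N)\ge c\,n^{-(s+1/p)/(2s+2m+d+2)}$$

*for large $n$, with $c$ depending on $w_0$. This exceeds $n^{-s/(2s+2m+d)}$ by a power of $n$ whenever $p>1+(2m+d)/(2s)$.*

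PROOF. Choose a small cube in $B_1$ on which $w_0>0$, and a translate in $B_1$ on which $w_0<0$. Each segment joining corresponding points contains a zero. By Fubini's theorem, for small $r$ the points of $B_1$ within $r$ of a zero have measure at least $cr$. At those points $W(x,r)\le Cr$. Taking $r=n^{-1/(2b+2)}$, we find from (4) that $a_n\ge cr$ there. ∎

**3. Minimax rates for zeros of bounded order.** We must now maximize $\|a_n^s\|_p$ over $\mathcal F_Q$. A description of the exact zero set is not enough, because $a_n$ is also large where $w$ nearly vanishes. The next lemma finds the scale below which the order of vanishing drops, and bounds the set on which that scale is small.

LEMMA 4. *Let $Q\ge1$. There are constants $M,\kappa',C$ such that each $w\in\mathcal S_Q(\kappa)$ admits a function $\rho:B_1\to[0,1/2]$ with these properties.*

(a) *If $\rho=\rho(x)>0$, then $u\mapsto w(x+\rho u/4)/(M\rho^Q)$ belongs to $\mathcal S_{Q-1}(\kappa')$.*

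(b) *For $0<r\le1$, the set $Z_r=\{x\in B_1:\rho(x)\le r\}$ can be covered by $Cr^{\chi(Q)-d}$ cubes of radius $r$.*

PROOF. Let $r_1\le1/2$ be a small constant, put $M=r_1^{-Q-1/2}$, and define

$$\rho(x)=\sup\{r\in(0,r_1]:W(x,r)\ge Mr^Q\},$$

with $\sup\emptyset=0$. Then $\rho(x)<r_1$. Also $W(x,r)\le Mr^Q$ for $\rho(x)\le r\le r_1$, with equality at $r=\rho(x)$ if this is positive.

Let $P_{x,r}\in\mathcal P_Q$ be a best approximant on $B(x,r)$. For positive $r$ in the range above, Lemma 1 bounds its error by $CMr^{Q+1/2}$. Comparing radii in ratio at most two and summing a geometric series, we obtain

$$\|\nabla^jP_{x,t}(x)-\nabla^jP_{x,r}(x)\|\le CMt^{Q-j+1/2} \tag{10}$$

for $j\le Q$, $r>0$ and $\rho(x)\le r\le t\le r_1$. Here $C$ does not depend on $r_1$.

(a) Since $\|\nabla^QP_{x,r_1}\|\le Cr_1^{-Q}=CMr_1^{1/2}$, (10) gives $\|\nabla^QP_{x,\rho}\|\le CMr_1^{1/2}$. Delete from $P_{x,\rho}$ its part of degree $Q$ about $x$. What remains is a polynomial $P\in\mathcal P_{Q-1}$ within $Cr_1^{1/2}W(x,\rho)$ of $w$ on $B(x,\rho)$.

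For $y\in B(x,\rho/2)$, the maxima of $|P|$ over $B(y,\rho/2)$ and $B(x,\rho)$ are comparable. Thus, for $r_1$ small, $W(y,\rho/2)\ge cM\rho^Q$, and Lemma 1(a) applies to $B(y,\rho/2)$ with $q=Q-1$. It gives

$$W(y,r)\ge cM\rho^Q(r/\rho)^{Q-1},\qquad r\le\rho/2.$$

This is (iv) for the rescaled function. That function is bounded by $1$, and its coefficient is bounded by $(\rho/4)^mL\le L$.

(b) Now $r_1$ and $M$ are fixed. Let $\varepsilon$ be a small constant with $\varepsilon^2\le r_1$. Until it is chosen, $c$ and $C$ do not depend on it. It suffices to treat $r\le\varepsilon^3$, and to cover the part $Z$ of $Z_r$ lying in one cube of side $\varepsilon^2/2$.

For $x\in Z$, $r/\varepsilon\le t\le\varepsilon^2$ and $j<Q$, (10) gives

$$\|\nabla^jP_{x,t}(x)\|\le Cr^{Q-j}+Ct^{Q-j+1/2}\le C\varepsilon t^{Q-j}. \tag{11}$$

Fix $x_0\in Z$ and let $T=\nabla^QP_{x_0,\varepsilon^2}$. By (iv) and (11), $\kappa\le C(\|T\|+\varepsilon)$, so $\|T\|\ge c$ for small $\varepsilon$. For $x\in Z$, both $P_{x,\varepsilon^2}$ and $P_{x_0,\varepsilon^2}$ approximate $w$ on $B(x,\varepsilon^2/2)$. Together with (10), this shows that

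$$\|\nabla^QP_{x,t}-T\|\le C\varepsilon,\qquad r\le t\le\varepsilon^2 .$$

Take $x,y\in Z$ with $|x-y|\ge r/\varepsilon$, and let $t=2|x-y|$. On $B(y,t/2)$ the polynomials $P_{x,t}$ and $P_{y,t}$ differ by at most $Ct^{Q+1/2}$. By (11), the affine function $\nabla^{Q-1}P_{x,t}$ therefore has norm at most $C\varepsilon t$ at both $x$ and $y$. Regard $T$ as the linear map $e\mapsto\partial_e\nabla^{Q-1}P_{x_0,\varepsilon^2}$ on $\mathbb R^d$. Subtracting the two values, we get

$$\|T(y-x)\|\le C\varepsilon\|y-x\|. \tag{12}$$

For any nonzero form of degree $Q$ annihilated by $A$, the corresponding map has rank at least $\chi(Q)$. Indeed, its rank is positive. If the rank is one, the form is a multiple of $(\xi\cdot x)^Q$ for some real $\xi\ne0$. This is impossible when $Q\ge m$, because

$$A(\xi\cdot x)^Q=\frac{Q!}{(Q-m)!}A(\xi)(\xi\cdot x)^{Q-m}\not\equiv0.$$

By compactness, the $\chi(Q)$th largest singular value of $T$ is at least $c\|T\|\ge c$. Let $\pi$ be the orthogonal projection on the first $\chi(Q)$ right singular vectors. Choosing $\varepsilon$ small, we get from (12) that $\|\pi(y-x)\|\le\frac12\|y-x\|$.

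Thus $1-\pi$ maps any $(r/\varepsilon)$-separated subset of $Z$ one-to-one onto a bounded $cr$-separated set in a space of dimension $d-\chi(Q)$. Such a set has at most $Cr^{\chi(Q)-d}$ points. A maximal separated subset gives a cover by cubes of radius $r/\varepsilon$, and subdividing them proves (b). ∎

In the next two lemmas $b,t>0$ are arbitrary. Put

$$g_q=\frac{t+\chi(q)}{b+q},\qquad g=\min_{q=0,\dots,Q}g_q,$$

and let $\nu+1$ be the number of minimizing indices.

LEMMA 5. *For $w\in\mathcal S_Q(\kappa)$ and $0<\delta<\kappa$,*

$$\int_{B_1}h_\delta^t\le C\delta^g\{1+\log(1/\delta)\}^\nu .$$

PROOF. We use induction on $Q$, for all $\kappa$ at once. The case $Q=0$ is contained in (4). Let $g',\nu'$ be the values belonging to $Q-1$, and put $r_*=C_3\delta^{1/(b+Q)}$ with $C_3\ge1$ large. We may assume $r_*\le1$, since otherwise $\delta\ge c$. By (4) and Lemma 4(b), the integral over $Z_{r_*}$ is at most $Cr_*^{\chi(Q)+t}\le C\delta^{g_Q}$.

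Let $r=2^jr_*<1/2$, with $j\ge0$. By Lemma 4(b), the set $\{r<\rho\le2r\}$ is covered by $Cr^{\chi(Q)-d}$ cubes $B(x,\rho(x)/4)$ centered in that set. On one of them write $\rho=\rho(x)$, and let $\tilde h$ be the bandwidth of the rescaled function in Lemma 4(a). Then

$$h_\delta(x+\rho u/4)=\frac\rho4\,\tilde h_{\delta'}(u),\qquad \delta'=\frac{4^b\delta}{M\rho^{b+Q}}\asymp2^{-j(b+Q)},$$

and $\delta'<\kappa'$ if $C_3$ is large. By the induction hypothesis, the set contributes at most

$$Cr^{\chi(Q)+t}\,2^{-j(b+Q)g'}(1+j)^{\nu'}\le C\delta^{g_Q}\,2^{j(b+Q)(g_Q-g')}(1+j)^{\nu'}.$$

Only indices with $2^{j(b+Q)}\le1/\delta$ occur. Write $\Lambda=1+\log(1/\delta)$. The sum over $j$ is $O(\delta^{g_Q})$ if $g_Q<g'$. It is $O(\delta^{g'}\Lambda^{\nu'+1})$ if $g_Q=g'$, and $O(\delta^{g'}\Lambda^{\nu'})$ if $g_Q>g'$. In each case this is the asserted bound. ∎

A single polynomial attains this bound for all $b$ and $t$.

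LEMMA 6. *There is a homogeneous $w_0\in\mathcal P_Q$ of degree $Q$, depending only on the first $\chi(Q)$ coordinates, with $\max_{B_2}|w_0|=1/2$ and the following properties. It satisfies* (iv) *with a constant $2\kappa_0>0$, and for small $\delta$,*

$$\int_{B_1}h_\delta^t\ge c\,\delta^g\{\log(1/\delta)\}^\nu .$$

PROOF. Every polynomial of exact degree $Q$ satisfies (iv) with some constant, since its leading part is unchanged by translation.

Suppose $Q\ge m$. Then $d\ge2$, and hence $m\ge2$. The forms of degree $Q$ in $x_1,x_2$ which are divisible by $x_1^{m-1}$ make up a space of dimension $Q-m+2$. The operator $A$ maps this space into the forms of degree $Q-m$ in $x_1,x_2$, which have dimension $Q-m+1$. Let $w_0$ be a normalized nonzero element of the kernel.

For $0<h\le x_1\le x_2\le1$ we have $W(x,h)\le Cx_1^{m-1}x_2^{Q-m+1}$. Define $H$ by $H^bx_1^{m-1}x_2^{Q-m+1}=\delta$. Wherever $H\le x_1\le x_2$, (4) gives $h_\delta(x)\ge cH$. Introduce

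$$y_0=b\log\frac{x_1}H,\qquad y_1=(b+m-1)\log\frac{x_2}{x_1},\qquad y_2=(b+Q)\log\frac1{x_2}.$$

The region $H\le x_1\le x_2\le1$ becomes the simplex $y_i\ge0$, $y_0+y_1+y_2=\log(1/\delta)$. Integrating over it,

$$\int_{B_1}h_\delta^t\ge c\iint\exp(-g_0y_0-g_{m-1}y_1-g_Qy_2)\,dy_1\,dy_2.$$

Since $g_q$ decreases strictly on any range where $\chi$ is constant, all minimizing indices are among $0,m-1,Q$. Restrict the variables of the nonminimizing indices to $[0,1]$. The integrand is then at least $c\delta^g$, on a region of area at least $c\{\log(1/\delta)\}^\nu$.

If $1\le Q<m$, take a multiple of $x_1^Q$. The same calculation applies with $H^bx_1^Q=\delta$, $y_0=b\log(x_1/H)$ and $y_1=(b+Q)\log(1/x_1)$. If $Q=0$, take $w_0=1/2$. ∎

THEOREM 3. *Assume* (i)–(iv), *with $\kappa\le\kappa_0=\kappa_0(A,Q)$. Then* (3) *holds as $n\to\infty$ for every $1\le p<\infty$, and*

$$R_{n,\infty}(\mathcal F_Q)\asymp\begin{cases}(n^{-1}\log n)^{s/(2s+2m+2Q+d)},&\chi(Q)<d,\\[2pt] n^{-s/(2s+2m+2Q+d)},&\chi(Q)=d.\end{cases}$$

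*The upper bounds hold for every $\kappa>0$, and are attained by $\theta_n$ with a suitable $J$.*

PROOF. Let $p<\infty$ and $t=sp$. The upper bound follows from Theorem 1 and Lemma 5. For the lower bound take $\theta_0=0$, the polynomial $w_0$ of Lemma 6, and $\eta=\min(L,1/2)$. Then $\mathcal N\subset\mathcal F_Q$, so Theorem 2 and Lemma 6 apply.

Next consider the uniform upper bounds. Take $J$ odd between $2\log n$ and $2\log n+2$, so that $\delta^2\asymp n^{-1}\log n$. By (6), all the $\xi_I$ are at most $eC_1$, except with probability $2/n$. For large $n$ this event implies $\mathcal E$. Then (7) and (4) bound the risk by $C\delta^{s/(b+Q)}$.

If $\chi(Q)=d$, choose $p$ so large that $t=sp-d$ is positive and $q=Q$ is the only minimizer of $g_q$. Use the constant $J$ of Theorem 1. Suppose a cube $I$ occurs in (7) for some $x$. For every $y\in I$, Lemma 1 gives

$$W(y,h)\le W(x,3h)\le CW(x,h_\delta(x)),$$

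and hence $h\le Ch_\delta(y)$ by (4). Summing over all such cubes and using Lemma 5, we obtain

$$E\|\theta_n-\theta\|_\infty^p\le C\sum_Ih^{t+d}+Cn^{-p}\le C\int_{B_1}h_\delta^t+Cn^{-p}\le C\delta^{sp/(b+Q)}.$$

Here $\delta\asymp n^{-1/2}$, as required.

For the uniform lower bounds, return to $w_0$. On the subspace where the first $\chi(Q)$ coordinates vanish, $W(x,h)=W(0,1)h^Q$. So $h_\delta$ has a constant value $h\asymp\delta^{1/(b+Q)}$ there.

If $\chi(Q)=d$, take $\delta=n^{-1/2}$ and one perturbation from Lemma 3 in $B(0,h)$. The two coefficients are $c\varepsilon h^s$ apart. By (8), the two laws are within $1/2$ in total variation for small $\varepsilon$. The risk is therefore at least $ch^s$.

If $\chi(Q)<d$, take $\delta^2=n^{-1}\log n$. There are $K\ge n^c$ disjoint cubes of radius $h$ with centers in $B_1$ on the subspace. Perturbing one cube at a time gives $K$ coefficients at mutual distance at least $c\varepsilon h^s$. By (8), each law has divergence at most $C\varepsilon^2\log n$ from the unperturbed one. By Fano's inequality, every test among them has average error probability at least

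$$1-\frac{C\varepsilon^2\log n+\log2}{\log K}.$$

This exceeds $1/2$ for small $\varepsilon$ and large $n$, so again the risk is at least $ch^s$. ∎

**4. Identification applications.** For the equation $w^{(m)}=\theta w$, condition (iv) is only a normalization. If $\max|w|\ge c$, Gronwall's inequality bounds $\sum_{j<m}|w^{(j)}(x)|$ away from zero. Taylor's theorem then gives (iv) with $Q=m-1$. For the Laplacian, the doubling inequality of Garofalo and Lin (1987) gives (iv), with some $Q$ and $\kappa$, for each nontrivial solution with bounded coefficient on a connected neighborhood of $B_2$. For other operators we regard (iv) as an assumption. The rates below are those of Theorem 3, with $\kappa\le\kappa_0$.

For $w'=\theta w$ we have $Q=0$, and the uniform rate is $(n^{-1}\log n)^{s/(2s+3)}$. This is the system of Schuster and Yakowitz, sampled at random rather than equally spaced times.

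For $w''=\theta w$, the rate $n^{-s/(2s+5)}$ of second derivative estimation is retained exactly when $p<1+5/(2s)$. Above this value the rate is $n^{-(s+1/p)/(2s+7)}$. The uniform rate is $n^{-s/(2s+7)}$, with no logarithm. Better estimates of $w$ and $w''$ therefore cannot restore the usual uniform rate for $\theta$.

For $\Delta w=\theta w$ with $d\ge2$ and $Q\ge2$, the exponent is

$$\min\Big\{\frac{s}{2s+4+d},\ \frac{s+2/p}{2s+4+2Q+d}\Big\}.$$

Beyond the elbow $p=(2s+4+d)/(sQ)$, the risk is governed by the crossings of the nodal surfaces.

For the plate equation $\Delta^2w=\theta w$ all three regimes occur. With $d=2$, $Q=4$ and $s=1$, the rate is

$$n^{-1/12}\ \ (p<2),\qquad n^{-(1+1/p)/18}\ \ (2<p<8),\qquad n^{-(1+2/p)/20}\ \ (p>8),$$

with an extra factor $(\log n)^{1/p}$ at $p=2$ and $p=8$.

The same lemmas give the exact order of stability under deterministic measurement error.

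COROLLARY 2. *Assume* (i), *let $1\le p<\infty$, and compute $g,\nu$ with $b=s+m$ and $t=sp$. If $(\theta,w),(\tilde\theta,\tilde w)\in\mathcal F_Q$, $\sup|w-\tilde w|\le\delta$ and $\delta$ is small, then*

$$\|\theta-\tilde\theta\|_p\le C\delta^{g/p}\{\log(1/\delta)\}^{\nu/p}.$$

*If $\kappa\le\kappa_0$, this order is attained for every small $\delta$.*

PROOF. Apply Lemma 2 to both pairs on $B(x,h)$, where $h=h_\delta(x)$ is computed from $w$. We have $\|G-\tilde G\|\le C\delta$ and $\|v-\tilde v\|\le C\delta h^{-m}$. Since $\delta=h^{s+m}W(x,h)$,

$$cW(x,h)\|\vartheta-\tilde\vartheta\|\le C\{h^sW(x,h)+\delta h^{-m}\}\le Ch^sW(x,h).$$

Thus $|\theta(x)-\tilde\theta(x)|\le Ch_\delta(x)^s$, and Lemma 5 gives the bound.

For sharpness, start from the polynomial of Lemma 6. Select cubes as in (9), with $h_\delta$ in place of $a_n$, and add all the perturbations of Lemma 3 with a small fixed $\varepsilon$. The solution moves by at most $\delta$, while the coefficient moves by at least $c\|h_\delta^s\|_p$. Lemma 6 completes the proof. ∎

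The estimator uses $s$, $L$ and an upper bound for $Q$. Adaptation to unknown smoothness and estimation up to the boundary are not treated here.

## REFERENCES

ALESSANDRINI, G. (2014). Global stability for a coupled physics inverse problem. *Inverse Problems* **30** 075008.

ANTONIADIS, A., PENSKY, M. and SAPATINAS, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **18** 1–41.

BERS, L. (1955). Local behavior of solutions of general linear elliptic equations. *Comm. Pure Appl. Math.* **8** 473–496.

DOUGLIS, A. and NIRENBERG, L. (1955). Interior estimates for elliptic systems of partial differential equations. *Comm. Pure Appl. Math.* **8** 503–538.

GAÏFFAS, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14** 1–27.

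GAROFALO, N. and LIN, F.-H. (1987). Unique continuation for elliptic operators: a geometric-variational approach. *Comm. Pure Appl. Math.* **40** 347–366.

HAN, Q. (2000). Schauder estimates for elliptic operators with applications to nodal sets. *J. Geom. Anal.* **10** 455–480.

JOHN, F. (1955). *Plane Waves and Spherical Means Applied to Partial Differential Equations.* Interscience, New York.

KOERS, G., SZABÓ, B. and VAN DER VAART, A. (2024). Linear methods for non-linear inverse problems. Preprint.

NABER, A. and VALTORTA, D. (2017). Volume estimates on the critical sets of solutions to elliptic PDEs. *Comm. Pure Appl. Math.* **70** 1835–1897.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

NICKL, R. (2020). Bernstein–von Mises theorems for statistical inverse problems I: Schrödinger equation. *J. Eur. Math. Soc.* **22** 2697–2750.

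NICKL, R., VAN DE GEER, S. and WANG, S. (2020). Convergence rates for penalized least squares estimators in PDE constrained regression problems. *SIAM/ASA J. Uncertain. Quantif.* **8** 374–413.

PENSKY, M. (2013). Spatially inhomogeneous linear inverse problems with possible singularities. *Ann. Statist.* **41** 2668–2697.

SCHÖTZ, C. and SIEBEL, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

SCHUSTER, E. and YAKOWITZ, S. (1979). Contributions to the theory of nonparametric regression, with application to system identification. *Ann. Statist.* **7** 139–149.

SHINBROT, M. (1957). On the analysis of linear and nonlinear systems. *Trans. ASME* **79** 547–552.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
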